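# How Large a Regular Town Can Be Before Its Traffic Freezes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minplus traffic model of Farhi, Goursat and Quadrat on a regular town: $N$ junctions on a torus, one-way roads of $\ell$ cells, priority to the right, and half of the vehicles turning. Initially the junctions are empty and the road cells are occupied independently with probability $d$. We let $\ell\to\infty$. For $1/3\le d<1/2$, we show that the town has a critical size $N=\exp(\ell I(d)+o(\ell))$, where $I$ is explicit. With probability tending to one, the average flow is exactly $1/4$ in smaller towns, and larger towns freeze. The freezing starts in a single block, around which a delay doubles at each junction. When $(\log N)/\ell\to\alpha\le I(1/3)\simeq0.310$, we obtain the limiting fundamental diagram at every density but one: the flow is $\min(d,1/4)$ below the solution of $I(d)=\alpha$, and zero above it. The results hold for both the fluid and the integer dynamics.

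## 1. Introduction

This paper asks up to what size a town keeps the fundamental diagram of a single junction. The answer rests on three observations:

- A junction working at full capacity can never make up a delay.
- A delay which travels upstream along a congested non-priority road is doubled, because the priority vehicles that arrived in the meantime are served first.
- The non-priority roads of a regular town form circuits of four roads. One such circuit can stop the whole town, so the flow is decided by the worst block rather than by a typical one.

The model is that of Farhi, Goursat and Quadrat [1]. They solve the eigenvalue problem for two roads with one junction, and report from simulations that the shape of the diagram persists in regular towns. They also observe that a full circuit of non-priority roads blocks the system. When half of the cells belong to non-priority roads, as in a regular town, their approximation for one junction [2, formula (21)] gives the flow $\min(d,1/4)$ for $d<1/2$ and $0$ beyond. Since the dynamics is not monotone, the growth rate cannot be deduced from an eigenvalue.

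The collapse of a congested ring which gives way to entering traffic was described by Daganzo [3]. Jin [4] analyzed disturbances circulating in small networks by return maps. The amplification used below is of this kind. What has to be found here is the most probable fluctuation that starts it inside a large closed network, together with a proof that nothing more probable reduces the average flow.

For deterministic traffic on a two-dimensional grid, the closest rigorous results that we know concern the Biham–Middleton–Levine automaton. Angel, Holroyd and Martin [5] proved that it jams at densities close to one. Austin and Benjamini [6] proved that it reaches free flow with fewer than $M/2$ vehicles on an $M\times M$ torus. For a single junction, the transition is located in [7]. The model studied here is different, and its long roads make it possible to locate the transition from both sides. Looking for a rare local nucleus is an idea taken from bootstrap percolation [8, 9].

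Let $h_d(\rho)=\rho\log\frac\rho d+(1-\rho)\log\frac{1-\rho}{1-d}$. For $0<d\le1/2$, put

$$
I(d)=\min\Big\{2\sum_{m=1}^4h_d(\rho_m)\;:\;\rho\in[0,1]^4,\ \ \frac{8\rho_1+4\rho_2+2\rho_3+\rho_4}{15}=\frac12\Big\}.\tag{1}
$$

The main result (Theorem 4) is that, for independent initial occupations, $\ell\to\infty$ and $1/3\le d<1/2$, the critical number of junctions is $\exp(\ell I(d)+o(\ell))$. For $0<d<1/3$ we obtain exponential lower and upper bounds which do not match.

Suppose that $(\log N)/\ell\to\alpha\le I(1/3)$, and define $d_c\in[1/3,1/2]$ by $I(d_c)=\alpha$. The limiting diagram then has three phases:

- *Free phase*, $d\le1/4$: the flow is $d$.
- *Saturation phase*, $1/4<d<d_c$: the flow is $1/4$.
- *Freeze phase*, $d>d_c$: the flow is $0$.

For $\alpha=0$ this is the diagram of [2]. For $\alpha>0$ the jump occurs strictly before $1/2$.

Section 2 reduces the dynamics to delay equations at the junctions. Section 3 gives deterministic conditions for moving and for freezing. Section 4 evaluates their probabilities. The reduction is proved in the Appendix.

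## 2. Town Dynamics

### 2.1 The regular town

Let $M\ge4$ be even. The junctions are the $N=M^2$ points of $(\mathbb Z/M\mathbb Z)^2$. Row $y$ is a street going East if $y$ is even and West otherwise. Column $x$ goes North if $x$ is even and South otherwise. A *road* joins two consecutive junctions of a street. This directed graph is strongly connected, and each of its circuits has at least four roads.

Priority to the right gives each junction $j$ a priority incoming road $P(j)$ and a non-priority one $Q(j)$. The non-priority roads form $N/4$ disjoint circuits, called *blocks*. They are the translates, by vectors with even coordinates, of
$$(1,0)\to(2,0)\to(2,1)\to(1,1)\to(1,0).$$

Each road $e$ has $\ell\ge2$ cells, with initial markings $a_{e,1},\dots,a_{e,\ell}\in\{0,1\}$. The junctions are initially empty. The counter $q^k_{e,i}$ is the number of vehicles which have left cell $i$ by time $k$, and $q^k_{e,0}$ counts those which have entered the road. We write $X_e=q_{e,0}$ and $W_e=q_{e,\ell}$. At a junction with incoming roads $P,Q$ and outgoing roads $e,e'$, put
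$$S^k=W^k_P+W^k_Q,\qquad Y^k=1+X^k_e+X^k_{e'}.$$
In standard notation, the dynamics of [1] is $q^0=0$ and

$$
\begin{cases}
q^{k+1}_{e,i}=\min\{a_{e,i}+q^k_{e,i-1},\;1-a_{e,i+1}+q^k_{e,i+1}\},\quad 0<i<\ell,\\
W_P^{k+1}=\min\{a_{P,\ell}+q^k_{P,\ell-1},\;Y^k-W_Q^k\},\\
W_Q^{k+1}=\min\{a_{Q,\ell}+q^k_{Q,\ell-1},\;Y^k-W_P^{k+1}\},\\
X_e^{k+1}=\min\{\pi_e(S^k),\;1-a_{e,1}+q^k_{e,1}\}.
\end{cases}\tag{2}
$$

In the fluid dynamics of [1], $\pi_e(S)=\pi_{e'}(S)=S/2$. In the integer dynamics of [2], these two functions are $\lceil S/2\rceil$ and $\lfloor S/2\rfloor$. Everything below applies to both.

The town *freezes* if all its counters are bounded. Its *flow is within $\epsilon$ of $\varphi$* if all the limit points of all the sequences $q^k_{e,i}/k$ lie in $[\varphi-\epsilon,\varphi+\epsilon]$. This wording does not presuppose that the growth rate exists.

### 2.2 Reduction to the junctions

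We take $\ell$ as the unit of length, of time and of vehicle number. A *profile* is a family of step functions $\rho_e:[0,1]\to[0,1]$, where the variable is the distance from the entry of the road. A marking defines a profile. For $t\ge0$, put
$$G_e(t)=\int_{1-\min(t,1)}^1\rho_e,\qquad H_e(t)=\int_0^{\min(t,1)}(1-\rho_e).$$

Call a function $g$ *slow* if $g(t)\le g(u)+(t-u)/4$ for $0\le u\le t$. The function
$$f^\flat(t)=\min_{0\le u\le t}\,[f(u)+(t-u)/4]$$
is slow. If $g$ is slow and $f\ge g$ on $[0,t]$, then $f^\flat(t)\ge g(t)$.

Let $(s_j)$ be continuous nondecreasing functions, one for each junction. For a road $e$ from $j$ to $i$ and $t\ge0$, define

$$
\begin{aligned}
D_e(t)&=G_e(t)+s_j(t-1),\\
V_i(t)&=\max_{0\le u\le t}[2s_i(u)-D_{P(i)}(u)],\\
U_i(t)&=2s_i(t)-V_i(t)=\min_{0\le u\le t}[D_{P(i)}(u)+2s_i(t)-2s_i(u)],\\
R_e(t)&=H_e(t)+\begin{cases}U_i(t-1)&\text{if }e=P(i),\\V_i(t-1)&\text{if }e=Q(i).\end{cases}
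\end{aligned}\tag{3}
$$

Here $s,U,V$ vanish for $t\le0$. The functions $D_e$ and $R_e$ are the demand and the supply of the road. The functions $U_i$ and $V_i$ count the vehicles entering $i$ with and without priority. All four are nondecreasing.

If $e,e'$ are the roads leaving $j$, put
$$F_j=\big(\tfrac12(D_{P(j)}+D_{Q(j)})\big)^\flat,\qquad\Phi_j=\min\{F_j,R_e^\flat,R_{e'}^\flat\}.$$
We call $s$ a *$c$-trajectory* of the profile if $|s_j-\Phi_j|\le c$ on $[0,\infty)$ for all $j$. In that case, for $0\le u\le t$ and each road $e$ leaving $j$,

$$s_j(t)-s_j(u)\le\frac{t-u}4+2c,\qquad s_j(t)\le\min\{t/4,\,F_j(t),\,R_e(t)\}+c.\tag{4}$$

Describing a road by the counters at its two ends is Newell's method [10]. What we need from it is an error which does not grow with time or with $N$.

**Lemma 1.** *The functions $s_j(k/\ell)=S_j^k/(2\ell)$, interpolated linearly, form a $c$-trajectory with $c=C_0/\ell$, where $C_0$ is an absolute constant. The counters of a road leaving $j$ differ from $S_j^k/2$ by at most $\ell+2$.*

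The proof is in the Appendix.

**Lemma 2.** *Each profile has a unique $0$-trajectory. For each $T$ there are constants $r_T,C_T$, independent of $M$, with the following property. Consider the $0$-trajectory of one profile and a $c$-trajectory of another. Suppose that their functions $G_e$ differ by at most $\eta$ on the roads within distance $r_T$ of $j$. Then their functions $s_j$, $V_j$, $D_{P(j)}$ differ by at most $C_T(\eta+c)$ on $[0,T]$.*

*Proof.* The value $\Phi_j(t)$ depends only on the profile near $j$ and on the values $s_i(u)$ with $u\le t-1$ and $i$ within undirected distance $2$ of $j$. It is a Lipschitz function of these values and of the $G_e$, in the uniform norm, with an absolute constant. Moreover, $\Phi_j$ is continuous and nondecreasing. Both assertions follow by induction over time intervals of length one. $\square$

## 3. Moving and Frozen Towns

### 3.1 A condition for the traffic to keep moving

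Define the *load* of a road, the *excess* of a junction, and the *entry jam* of a road by

$$L_e=\frac14+\max_{0\le x\le y\le1}\int_x^y\Big(\rho_e-\frac14\Big),\qquad E_i=L_{P(i)}+L_{Q(i)}-1,\qquad J_e=\max_{0\le x\le1}\int_0^x\Big(\rho_e-\frac34\Big).$$

The next lemma says that a delay $b$ at $i$ imposes at most the delay $2b+E_i$ upstream. A delay due to a lack of vehicles imposes nothing.

**Lemma 3.** *Let $s$ be a $c$-trajectory, $e$ a road from $j$ to $i$, $t\ge0$, and $0\le b\le\frac12-5c$. Suppose that*
$$s_i(t)\ge\min\{F_i(t),\,t/4-b\}-c.$$
*Then one of the following holds:*

1. $R_e(t+1)\ge(t+1)/4-(2b+E_i+4c)$;
2. $R_e(t+1)\ge s_j(u)+c+(t+1-u)/4$ *for some* $0\le u\le t-1$.

*Proof.* Let $e^*$ be the other road entering $i$. Let $W$ stand for $U_i$ or $V_i$, so that $R_e(t+1)=1-G_e(1)+W(t)$. We first find $v\in[0,t]$ such that

$$W(t)\ge D_e(v)+\frac{t-v}4-4c-\begin{cases}b&\text{if }v\ge1,\\2b+L_{e^*}-\frac14&\text{if }v<1.\end{cases}\tag{5}$$

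Note that $L_{e^*}\ge1/4$.

Suppose that $e=Q(i)$. Then $W(t)\ge2s_i(t)-D_{e^*}(t)$. By (4), for $0\le v\le t$,
$$D_{e^*}(t)-D_{e^*}(v)\le(t-v)/4+(L_{e^*}-\tfrac14)\mathbf 1_{v<1}+2c.$$
If $s_i(t)\ge t/4-b-c$, this gives (5) with $v=0$. Otherwise $s_i(t)\ge F_i(t)-c$, and it gives (5) with $v$ a minimizer in $F_i(t)$.

Suppose that $e=P(i)$, and write $W(t)=D_e(u)+2(s_i(t)-s_i(u))$ with $u\le t$. If $s_i(t)\ge t/4-b-c$, then $s_i(t)-s_i(u)\ge(t-u)/4-b-2c$. This increment is also nonnegative, so (5) holds with $v=u$. Otherwise $s_i(t)\ge F_i(t)-c$. Let $u'$ be a minimizer in $F_i(t)$.

- If $u'\le u$, then $F_i(t)\ge F_i(u)+(t-u)/4$. Hence $s_i(t)-s_i(u)\ge(t-u)/4-2c$, and we take $v=u$.
- If $u'>u$, we use $2s_i(u)\le D_e(u)+D_{e^*}(u')+2c$. It gives $W(t)\ge D_e(u')+(t-u')/2-4c$, and we take $v=u'$.

This proves (5). If $v<1$, the bound $G_e(1)-G_e(v)\le L_e-v/4$ gives the first alternative. If $v\ge1$, then
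$$R_e(t+1)\ge1+s_j(v-1)+(t-v)/4-b-4c,$$
which gives the second alternative with $u=v-1$. $\square$

Call a family $(b_j)$ *admissible* if, for every road $e$ from $j$ to $i$,

$$J_e\le b_j\le\tfrac12-5c,\qquad b_j\ge2b_i+E_i+4c.\tag{6}$$

Let $\bar\rho=\frac1{2N}\sum_eG_e(1)$ be the mean density of the roads.

**Theorem 1.** *Let $c=C_0/\ell$. If a marking has an admissible family, its flow is within $c$ of $\min(\bar\rho,1/4)$. If moreover $\bar\rho\ge1/4+c$, the growth rate exists and equals $1/4$.*

*Proof.* Put $\Psi_j(t)=\min\{F_j(t),t/4-b_j\}$, which is slow. We show by induction over unit time intervals that $R_e\ge\Psi_j$ for every road $e$ leaving $j$. This implies

$$s_j\ge\Psi_j-c.\tag{7}$$

For $t\le1$, we have $R_e(t)=H_e(t)\ge t/4-J_e\ge\Psi_j(t)$. For later times we apply Lemma 3 with $b=b_i$. In the first alternative we conclude by (6). In the second we conclude by (7) at the earlier time $u$ and the slowness of $\Psi_j$.

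Let $p,p'$ be the two predecessors of $j$. Averaging over the predecessors is an irreducible doubly stochastic operator. Hence there is a vector $x$ such that, for all $j$,
$$\tfrac12\big(x_p+x_{p'}+G_{P(j)}(1)+G_{Q(j)}(1)\big)=x_j+\bar\rho.$$
Put $\varphi=\min(\bar\rho-c,1/4)$. For a large constant $A$, we claim that
$$x_j+\varphi t-A\le s_j(t)\le x_j+(\bar\rho+c)t+A\qquad(t\ge0).$$
These bounds hold on $[0,1]$. Suppose that they hold up to time $t-1$. Then, for $u\le t$,
$$x_j+\varphi u-A+c\le\tfrac12(D_{P(j)}+D_{Q(j)})(u)\le x_j+(\bar\rho+c)u+A-c.$$
For $u\le1$ this follows from the choice of $A$, and for $u\ge1$ from the definition of $x$. Now (7) and (4) give the bounds at time $t$. Since also $s_j(t)\le t/4+c$, Lemma 1 completes the proof. $\square$

### 3.2 A condition for freezing

Let $i$ be the junction following $j$ in its block. For $T\ge0$, define
$$y_j=1-G_{Q(i)}(1)+V_i(T),\qquad\mu_j(T)=V_j(T)+D_{P(j)}(T)-2y_j.$$
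We call $\mu_j(T)$ the *margin* of $j$. When it is positive, the waiting priority vehicles can take all the room that can still reach $j$.

**Lemma 4.** *If a $c$-trajectory satisfies $\mu_j(T)\ge2c$ at the four junctions of a block, then $s_j$ is bounded for every junction of the town.*

*Proof.* Suppose that $V_j(t)=V_j(T)$ on the block for some $t\ge T$. By (4), $s_j\le y_j+c$ on $[0,t+1]$. Thus, for $T\le u\le t+1$,
$$2s_j(u)-D_{P(j)}(u)\le2y_j+2c-D_{P(j)}(T)\le V_j(T).$$
Hence $V_j(t+1)=V_j(T)$. By induction, $s_j\le y_j+c$ on the block at all times.

For any road $e$ from $j$ to $i$, we have $s_j\le R_e+c\le1+2s_i+c$. Boundedness therefore spreads upstream to the whole town. $\square$

### 3.3 Uniform densities above one half

**Lemma 5.** *For the $0$-trajectory of the constant profile $d>1/2$, there is a time $T$ at which all the margins are at least $d-1/2$. This time does not depend on $M$.*

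*Proof.* All the junctions have the same functions $s,D,U,V$, and these do not depend on $M$. Since $s\le D\le d+s$, the function $g=d+s-D$ takes its values in $[0,1]$. For $u\ge1$ we have $g(u)=s(u)-s(u-1)$, and there is $v\le u-1$ such that
$$s(u)\le1-d+V(u-1)=s(v)+g(v)-(2d-1).$$
Hence $g(u)\le g(v)-(2d-1)$ and $s(u)\le s(v)+1$. Repeating this step, we reach a time below $1$ in at most $1/(2d-1)$ steps. So $s$ is bounded.

Let $s_\infty,V_\infty$ be the limits of $s,V$, and put $y=1-d+V_\infty$. From $s\le D$ we get $V\le s\le U$, so the non-priority road has the smaller supply. Since $s$ is bounded, the minimizer in $\Phi(t)$ tends to infinity with $t$. Therefore $s_\infty\ge\min(d+s_\infty,y)$, that is, $s_\infty\ge y$. As $T\to\infty$, the margin tends to
$$V_\infty+d+s_\infty-2y=2d-1+s_\infty-y\ge2d-1.\qquad\square$$

### 3.4 Freezing caused by one block

Fix a block $B$. Number its junctions modulo $4$ against the traffic, so that $Q(m)$ goes from $m+1$ to $m$. A *block profile* has a constant density $\rho_m$ on the two roads entering $m$, for $m=1,\dots,4$, and the density $d$ on all the other roads.

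**Theorem 2.** *Let $M\ge8$, let $n\ge9$ be an integer, and let $d,\rho_2,\rho_3,\rho_4\in[1/3,1/2]$. Define $\rho_1$ by*
$$8E_1+4E_2+2E_3+E_4=\varepsilon,\qquad\text{where }E_m=2\rho_m-1,\quad\varepsilon=\tfrac23\,2^{5-n}.$$
*Then the $0$-trajectory of this block profile has margins at least $1/16$ on $B$, at a time $T$ which does not depend on $M$.*

We first solve the block as if its priority roads were fed at rate $1/4$ forever. We then check that the town feeds them in this way for long enough.

Put $\Gamma_m(t)=\rho_m\min(t,1)+(t-1)^+/4$. The *isolated block* is defined by $z_m(t)=t/4$ on $[0,1]$ and

$$v_m(t)=\max_{0\le u\le t}[2z_m(u)-\Gamma_m(u)],\qquad z_{m+1}(t+1)=\min\Big\{\frac{t+1}4,\;1-\rho_m+v_m(t)\Big\}.\tag{8}$$

The *delay* of $m$ is $t/4-z_m(t)$. Its *priority queue* is $\kappa_m=v_m-(2z_m-\Gamma_m)$.

Let $\gamma_1=0$ and $\gamma_{k+1}=2\gamma_k+E_k$, so that $\gamma_5=\varepsilon\le1/24$. Solving backwards, with $-1/3\le E_2,E_3,E_4\le0$, gives
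$$0<\gamma_2,\gamma_3,\gamma_4<0.3.$$
Since $E_1=\gamma_2$, we have $1/2<\rho_1<0.65$. All the $\Gamma_m$ have slope at least $1/4$, so the functions $v_m$ and $z_m$ are nondecreasing and slow.

Define $\Delta_k=\gamma_k$ for $k=2,3,4$, and $\Delta_k=\gamma_k-\gamma_{k-4}=\frac23\,2^{k-n}$ for $k\ge5$. Define also
$$t_2=4(1-\rho_1),\qquad t_{k+1}=\begin{cases}t_k+1-4E_k&\text{if }k=2,3,4,\\t_k+1&\text{if }k\ge5,\end{cases}\qquad T=t_n+\frac{13}4.$$

**Lemma 6.** *On $[0,T]$, the function $z_m$ is constant on the intervals $[t_k,t_k+4\Delta_k]$ with $k\equiv m\pmod4$, $k\ge2$, and has slope $1/4$ elsewhere. Moreover:*

1. *the delays are at most $1/2$ on $[0,T-4]$;*
2. *the priority queues are at most $1/3$ on $[0,T-2]$;*
3. *with $y_{m+1}=1-\rho_m+v_m(T)$, we have $v_m(T)+\Gamma_m(T)-2y_m\ge1/16$ for all $m$.*

*Proof.* We check that the functions described satisfy (8), which has a unique solution. Call $[t_k,t_k+4\Delta_k]$ *stop $k$*. Only the stops $k\le n+3$ begin before $T$, and they all begin after time $1$. We also have $t_{k+4}-t_k\ge4>8\Delta_k$ for $k<n$.

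Junction $1$ has an initial priority queue of at most $\rho_1-1/2$, which vanishes at time $4\rho_1-1<t_5$. The other junctions have none. During stop $k$, the queue grows with slope $1/4$ from $0$ to $\Delta_k$. It then decreases with slope $-1/4$. Thus, within $[0,T]$, the function $v_m$ is constant on the intervals $[t_k,t_k+8\Delta_k]$ with $k\equiv m$, and $v_1=0$ on $[0,4\rho_1-1]$. Everywhere else $v_m=2z_m-\Gamma_m$. At such a time $t\ge1$, if $m$ has delay $\gamma$, then
$$1-\rho_m+v_m(t)=(t+1)/4-(2\gamma+E_m).$$
We now read $z_{m+1}$ from (8).

- The initial constant part of $v_1$ stops junction $2$ on $[4(1-\rho_1),4\rho_1]$. This is stop $2$.
- For $k=2,3,4$, we have $1-\rho_k+v_k(t)\ge(t+1)/4$ up to time $t_k$. (On $[0,1]$ both sides are affine, and it suffices to check the endpoints.) The left side then stays at the level $(t_k+1)/4-E_k$. Junction $k+1$ therefore stops from $t_k+1-4E_k$ to $t_k+1+8\gamma_k$. This is stop $k+1$.
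- For $k\ge5$, junction $k+1$ already has the delay $\gamma_{k-3}=2\gamma_{k-4}+E_k$. It stops at $t_k+1$ for a time $8\Delta_k=4\Delta_{k+1}$. This is again stop $k+1$.

This proves the description of $z_m$.

At time $T-4=t_n-3/4$, stop $n$ has not begun and stop $n-1$ has contributed a delay of $1/16$. The stops with $k\ge5$ have therefore contributed at most $\frac{16}{15}\Delta_{n-2}=\frac8{45}$ at each junction. Since $0.3+\frac8{45}<\frac12$, assertion 1 follows.

The stops $k<n$ create queues of at most $1/3$. Up to time $T-2=t_n+5/4$, the later stops create queues of at most $5/16$. This gives assertion 2.

For $n\le k\le n+3$ we have $T-t_k<8\Delta_k$, so $v_k(T)=v_k(t_k)$. Hence
$$v_k(T)+\Gamma_k(T)=\frac{t_k+T}4-2\gamma_{k-4},\qquad y_{k+1}=\frac{t_{k+1}}4-\gamma_{k-3}.$$
For $k=n+1,n+2,n+3$, the quantity in assertion 3 is $(T-t_k)/4\ge1/16$. For junction $n\equiv n+4$ it is $\frac{13}{16}-2(1-\Delta_n)=\frac7{48}$. $\square$

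*Proof of Theorem 2.* We may take $B=\{(1,0),(2,0),(2,1),(1,1)\}$. Its priority roads come from the four *feeders* $(0,0),(2,-1),(3,1),(1,2)$. The roads leaving the block end in
$$B'=\{(1,-1),(3,0),(2,2),(0,1)\}.$$
The successors of the junctions of $B'$ are
$$(0,-1),\ (1,-2),\ (4,0),\ (3,-1),\ (3,2),\ (2,3),\ (-1,1),\ (0,2).$$
Since $M\ge8$, the twenty junctions just listed are distinct.

Let $s$ be the $0$-trajectory. We prove together that:

- **(a)** $s_j=F_j$ on $[0,T-1]$ for $j\notin B$;
- **(b)** $s_j(t)=t/4$ on $[0,T-1]$ for each feeder $j$;
- **(c)** $s_m=z_m$ on $[0,T]$ for $m\in B$.

On $[0,1]$, all the $s_j$ and $F_j$ equal $t/4$, because all the densities lie in $[1/4,3/4]$. Let $1\le t\le T$, and assume the three assertions up to time $t-1$. Then $D_{P(m)}=\Gamma_m$ on $[0,t]$ and $V_m=v_m$ on $[0,t-1]$.

If a road $e$ goes from $j$ to $i\notin B$, then $E_i=2d-1\le0$. Lemma 3 with $b=c=0$ shows that, for each $u\le t$,

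$$R_e(u)\ge u/4\quad\text{or}\quad R_e(u)\ge s_j(u')+(u-u')/4\ \text{ for some }0\le u'\le u-2.\tag{9}$$

*Assertion (a), for $t\le T-1$.* By (9) and the induction hypothesis, $R_e\ge F_j$ on $[0,t]$ if $e$ ends outside $B$. Otherwise $e=P(m)$ for some $m$, and
$$R_e(u)=\begin{cases}(1-\rho_m)u&\text{if }u\le1,\\1-\rho_m+\min(\rho_m,\frac12)(u-1)&\text{if }1\le u\le2,\\u/4+\frac12-\kappa_m(u-1)&\text{if }u\ge2.\end{cases}$$
By Lemma 6(2), $R_e(u)\ge u/4\ge F_j(u)$ for $u\le t$. Hence $\Phi_j(t)=F_j(t)$.

*Assertion (b), for $t\le T-1$.* Put $\delta_j(u)=u/4-s_j(u)$. If $j\notin B$ has predecessors $p,p'$, then (a) gives
$$\delta_j(t)=\max_{0\le u\le t-1}\Big(\frac{\delta_p(u)+\delta_{p'}(u)}2-\Big(d-\frac14\Big)\Big)^+,\qquad\text{with } d-\frac14\ge\frac1{12}.$$
A junction of $B'$ has one predecessor in $B$ and one outside $B\cup B'$. A junction outside $B\cup B'$ has no predecessor in $B$ and at most one in $B'$. By Lemma 6(1) and induction on time, we obtain
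$$\delta_j\le\tfrac16\ \text{ on }B'\text{ up to time }\min(t,T-3),\qquad\delta_j=0\ \text{ outside }B\cup B'\text{ up to time }\min(t,T-2).$$
Both predecessors of a feeder lie outside $B\cup B'$. Its delay at time $t$ is therefore zero.

*Assertion (c).* By (8), $\min\{u/4,R_{Q(m-1)}(u)\}=z_m(u)$ on $[0,t]$. Hence $s_m(t)\le z_m(t)$. Since $z_m$ is slow, it remains to see that the other two constraints at $m$ are at least $z_m$ on $[0,t]$. For the road leaving the block, this follows from (9). For the demand, when $1\le u\le t$,
$$z_{m+1}(u-1)\ge z_{m+1}(u+1)-\tfrac12\ge\min\Big\{\frac{u-1}4,\;\frac12-\rho_m+2z_m(u)-\Gamma_m(u)\Big\}.$$
In both cases,
$$D_{P(m)}(u)+D_{Q(m)}(u)=\Gamma_m(u)+\rho_m+z_{m+1}(u-1)\ge2z_m(u).$$

This completes the induction. By (b) and (c), the margins at time $T$ are those of Lemma 6(3). $\square$

## 4. Random Initial Markings

From now on, the markings $a_{e,i}$ are independent and equal to $1$ with probability $d$, and $c=C_0/\ell$. The letter $C$ denotes absolute constants.

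### 4.1 The rate function

For $0<d\le1/2$, put
$$w=\tfrac1{15}(8,4,2,1),\qquad\nu=\log\frac{1-d}d,\qquad\Lambda(x)=\log(1-d+de^x),\qquad\psi(x)=x-2\Lambda(x).$$

**Lemma 7.** *There is $\theta\in[0,3\nu]$ such that $\rho^*_m=\Lambda'(w_m\theta)$ achieves the minimum in (1), and $I(d)=\sum_m\psi(w_m\theta)$. We have $d\le\rho_m^*\le1/2$ for $m=2,3,4$, and*

$$\Lambda(x+\theta)-\Lambda(x)\le\tfrac34\theta\qquad\text{for }0\le x\le\theta/15.\tag{10}$$

*The function $I$ is continuous and strictly decreasing, and $I(1/2)=0$.*

*Proof.* We have $\Lambda'(x)=\sigma(x-\nu)$, where $\sigma(y)=\frac12(1+\tanh\frac y2)$. The increasing function $x\mapsto\sum_mw_m\Lambda'(w_mx)-\frac12$ is nonpositive at $0$. With $\tau(y)=\tanh(\nu y/2)$, its value at $3\nu$ is
$$\tfrac1{30}\big(6\tau(0.6)-4\tau(0.2)-\tau(0.8)\big).$$
This is nonnegative, since $\tau(0.2)\le\tau(0.6)$ and $\tau(0.8)\le\frac43\tau(0.6)$. Let $\theta$ be the zero of the function.

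The inequality $h_d(\rho)\ge x\rho-\Lambda(x)$ is an equality for $\rho=\Lambda'(x)$. It follows that $\rho^*$ is optimal and that
$$I(d)=\sum_m\psi(w_m\theta)=\max_{x\ge0}\sum_m\psi(w_mx).$$
The properties of $I$ follow, because $\theta$ is continuous in $d$ and positive for $d<1/2$, and $\Lambda(x)$ increases strictly with $d$ when $x>0$. The bounds on $\rho^*_m$ follow from $0\le w_m\theta\le0.8\nu$ for $m\ge2$.

For $\theta>0$, the left side of (10) is $\theta$ times the mean of $\sigma$ on $[x-\nu,x-\nu+\theta]$. This mean is at most the mean on $[-0.8\nu,2.2\nu]$. Since $\sigma$ has mean $1/2$ on $[-0.8\nu,0.8\nu]$ and $\sigma\le1$, the latter is at most $(0.8+1.4)/3<3/4$. $\square$

### 4.2 Existence of an admissible family

**Theorem 3.** *For $1/4\le d<1/2$ and $\ell$ large, the probability that there is no admissible family is at most $N\exp(-\ell I(d)+C\log^2\ell)$. For $d<1/4$, the same bound holds with $I(1/4)$ in place of $I(d)$.*

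*Proof.* The quantities $J_e$ and $E_i$ increase with the marking, so the second assertion follows from the first by coupling. Let $1/4\le d<1/2$.

*Reduction to walks.* Consider an infinite walk $i_1,i_2,\dots$ in which $i_{m+1}$ is a predecessor of $i_m$, and a road $e$ leaving $i_1$. For $r\ge0$, put
$$Z_r=J_e+\sum_{m=1}^r2^{-m}(E_{i_m}+4c).$$
Let $b_j$ be the supremum of $2^rZ_r$ over all the choices with $i_{r+1}=j$. This family satisfies the lower bounds in (6). If it is not admissible, then $Z_r>2^{-r}(\frac12-5c)$ for some choice.

Let $r_0=\lceil\log_2\ell\rceil$. Since $E_i\le1$, the terms with $m>r_0$ contribute at most $C/\ell$. Hence there is a choice with $r\le r_0$ such that

$$J_e+\sum_i\omega_iE_i\ge2^{-r-1}-C/\ell,\qquad\text{where }\omega_i=\sum_{m\le r:\ i_m=i}2^{-m}.\tag{11}$$

The maxima defining $J_e$ and the loads are achieved on unions of cells. Fix $r$, $e$, the junctions involved, and these intervals. There are at most $N\exp(C\log^2\ell)$ ways to do so. For each of them, the left side of (11) becomes an affine function $Z$ of the marking.

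*The exponential moment.* We compute $\log\mathbb E\exp(\theta\ell Z)$ cell by cell. Consider a cell of a road entering $i$, and put $x=\theta\omega_i$. The cell contributes $\Lambda(x)$ if it lies in the interval chosen for the load. Otherwise it contributes $x/4\le dx\le\Lambda(x)$.

Suppose that the cell also lies in the interval chosen for $J_e$, so that $e$ goes from $i_1$ to $i$. Circuits have length at least four. Therefore the indices $m$ with $i_m=i$ are at least $4$, and they are at least four apart. This gives $x\le\theta/15$. The contribution of the cell is now $\Lambda(x+\theta)-\frac34\theta$ or $\frac x4+\Lambda(\theta)-\frac34\theta$. By (10), it is still at most $\Lambda(x)$.

Taking into account the term $-1$ in $E_i$, we obtain
$$\log\mathbb E\exp(\theta\ell Z)\le-\ell\sum_i\psi(\theta\omega_i).$$
Since $\theta\le3\log3$, Markov's inequality gives

$$\mathbb P\big(Z\ge2^{-r-1}-C/\ell\big)\le C\exp\Big(-\ell\Big[\theta2^{-r-1}+\sum_i\psi(\theta\omega_i)\Big]\Big).\tag{12}$$

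*The worst walk.* Let $\tilde\omega_i=\sum_{m\ge1:\ i_m=i}2^{-m}$ be the weights of the whole walk. They dominate the $\omega_i$, and $\sum_i(\tilde\omega_i-\omega_i)=2^{-r}$. Since $\psi'\le1-2d\le\frac12$ on $[0,\infty)$, the bracket in (12) is at least $\sum_i\psi(\theta\tilde\omega_i)$.

The junctions $i_{4k+1},\dots,i_{4k+4}$ are distinct for each $k$. A set of $p\le4$ junctions therefore collects at most the $p$ largest weights of each such group, and its total weight is at most $w_1+\dots+w_p$. Both $\tilde\omega$ and $w$ have sum one, so $w$, completed by zeros, majorizes $\tilde\omega$. The function $\psi$ is concave and $\psi(0)=0$. Karamata's inequality then gives
$$\sum_i\psi(\theta\tilde\omega_i)\ge\sum_{m=1}^4\psi(\theta w_m)=I(d).$$
We conclude by summing (12) over all the choices. $\square$

### 4.3 The fundamental diagram of a large town

**Theorem 4.** *Fix $d\in[0,1]$. Let $\ell\to\infty$, with $M\ge4$ even and $(\log N)/\ell\to\alpha\in[0,\infty]$. The following holds for both the fluid and the integer dynamics.*

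1. *Let $d<1/2$ and $\alpha<I(\max(d,1/4))$. For every $\epsilon>0$, the flow is within $\epsilon$ of $\min(d,1/4)$ with probability tending to one. If moreover $d>1/4$, then with probability tending to one the growth rate exists and equals $1/4$.*
2. *The town freezes with probability tending to one in each of these cases:*
   - *$d>1/2$;*
   - *$1/3\le d\le1/2$ and $\alpha>I(d)$;*
   - *$0<d<1/3$ and $\alpha>8\log(1/d)$.*

*Proof.* Part 1 follows from Theorems 1 and 3, since $\bar\rho\to d$ in probability.

For part 2, consider a profile whose $0$-trajectory has margins at least $\mu>0$ on a block at a time $T$, with $\mu$ and $T$ independent of $M$. By Lemmas 1, 2 and 4, there are $\eta>0$ and a neighborhood of the block of fixed radius with the following property. For $\ell$ large, the town freezes whenever the functions $G_e$ of its marking are within $\eta$ of those of the profile on this neighborhood. Call this event $\mathcal A$.

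If $d>1/2$, we use the constant profile and Lemma 5. By the law of large numbers, $\mathbb P(\mathcal A)\to1$.

Now take a block profile. By Stirling's formula, a road holds exactly $\lfloor\rho_m\ell\rfloor$ vehicles with probability $\exp(-\ell h_d(\rho_m)+o(\ell))$. Given this number, their positions are uniformly distributed, so $G_e$ is within $\eta$ of the required function with probability tending to one. The other roads of the neighborhood only need to be typical. Hence
$$\mathbb P(\mathcal A)\ge\exp\Big(-2\ell\sum_mh_d(\rho_m)-o(\ell)\Big).$$
If $\alpha>0$, then $M\to\infty$, and the town contains a number proportional to $N$ of disjoint translates of the neighborhood. The corresponding events are independent. When $\alpha>2\sum_mh_d(\rho_m)$, one of them occurs with probability tending to one.

For $1/3\le d\le1/2$, take $\rho_m=\rho_m^*$ for $m=2,3,4$, and $\rho_1=\rho_1^*+\varepsilon/16$. By Lemma 7, Theorem 2 applies. As $n\to\infty$, we have $2\sum_mh_d(\rho_m)\to I(d)<\alpha$, so it suffices to fix $n$ large.

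For $0<d<1/3$, take $\rho_m=1$ for all $m$. Then $s_m=0$ on $[0,1]$, and the margins at $T=1$ are equal to $1$. Here $2\sum_mh_d(\rho_m)=8\log(1/d)$. $\square$

For $\alpha\le I(1/3)$, Theorem 4 and the monotonicity of $I$ give the three phases of the introduction. Expanding (1) to second order gives
$$d_c=\frac12-(1+o(1))\sqrt{\frac{17\alpha}{180}}\qquad(\alpha\to0).$$

At $d=1/3$, the optimal densities are $\rho^*\simeq(0.57,\,0.45,\,0.39,\,0.36)$. None of the eight roads is close to being full. Together they hold fewer vehicles than are needed to fill the block, and the rest of the town supplies the difference.

## 5. Conclusion

For long roads and independent initial occupations, a regular town of subexponential size has the diagram proposed in [2], away from the jump at $1/2$. At exponential sizes the diagram depends on the number of junctions. For $1/3\le d<1/2$, the critical size is set by one block, and the weights $8,4,2,1$ record the doubling of a delay along its four roads.

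We have not determined the critical size for $d<1/3$. At these densities, the shortage of vehicles created by a stop may come back to the feeders and relieve the block, so the lower bound of Theorem 3 need not be sharp. The behavior at the threshold itself is also open. So is the case of non-priority roads longer than the priority roads, where a single junction has a recession phase.

## 6. Appendix

*Proof of Lemma 1.* We use the original units. Each $O(1)$ is bounded by an absolute constant.

*Elementary bounds.* We claim that at each time $k$ we have $S^k\le Y^k$, and that every term of (2) not involving $Y$ is at least the current value of the counter that it bounds. This holds for $k=0$. If it holds at time $k$, then no counter decreases; for $W_Q$ we use $W_P^{k+1}\le Y^k-W_Q^k$. These terms and $Y$ are nondecreasing functions of the counters, and $S^{k+1}\le Y^k$. So the claim holds at time $k+1$. (For one junction, the monotonicity of the trajectories is proved in [1].)

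In particular, consecutive counters of a road differ by at most one. From $X_e^k\le\pi_e(S^k)$, $\pi_e(S)+\pi_{e'}(S)=S$ and $S^k\le Y^k$, we get
$$-\tfrac32\le X_e^k-S^k/2\le\tfrac12.$$
This proves the second assertion of the lemma. We also have $S^{k+2}\le Y^{k+1}\le1+S^k$, so

$$S^k-S^u\le\lceil(k-u)/2\rceil\qquad(0\le u\le k).\tag{13}$$

Put $A_e^k=a_{e,\ell}+q^k_{e,\ell-1}$ and $\bar A_e^k=1-a_{e,1}+q^k_{e,1}$. Since $A_Q^k\ge W_Q^k$, the two equations for $W$ in (2) give

$$S^{k+1}=\min\{Y^k,\,A_P^k+A_Q^k\}.\tag{14}$$

*Elimination of the roads.* Let $\hat D_e(k)$ be $X_e^{k-\ell}$ plus the initial number of vehicles in the last $\min(k,\ell)$ cells. Let $\hat R_e(k)$ be $W_e^{k-\ell}$ plus the initial number of free places in the first $\min(k,\ell)$ cells. Counters are zero at negative times. Iterating (2) in one direction gives $W_e^k\le\hat D_e(k)$ and $X_e^k\le\hat R_e(k)$.

Now follow the minimizing terms of (2) backwards until time $0$ or an end of the road is reached. Crossing a cell once in each direction takes two steps and costs one. Therefore, for $k\ge1$,

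$$A_e^{k-1}=\hat D_e(u)+\frac{k-u}2\ \ (0\le u\le k)\qquad\text{or}\qquad A_e^{k-1}=W_e^u+\frac{k-u}2\ \ (0\le u<k),\tag{15}$$

for some $u$ with $k-u$ even. The same holds for $\bar A_e^{k-1}$, with $\hat R_e$ and $X_e$ in place of $\hat D_e$ and $W_e$. By induction on $k\ge0$, it follows that

$$X_e^k=\hat R_e(u)+\frac{k-u}2\ \ (0\le u\le k)\qquad\text{or}\qquad X_e^k=\pi_e(S^u)+\frac{k-1-u}2\ \ (0\le u<k).\tag{16}$$

*The junction counter.* Define
$$\hat\Phi(k)=\min_{0\le u\le k}\Big[\min\Big\{\frac{\hat D_P(u)+\hat D_Q(u)}2,\ \hat R_e(u),\ \hat R_{e'}(u)\Big\}+\frac{k-u}4\Big].$$
The upper bounds above and (13) give $S^k/2\le\hat\Phi(k)+2$.

We prove $S^k/2\ge\hat\Phi(k)-1$ by induction. It is true for $k=0$. Since $\hat\Phi$ is slow, it holds at $k$ as soon as

$$S^k\ge S^u+(k-u)/2\quad\text{for some }u<k.\tag{17}$$

By (14), there are two cases.

- Suppose that $S^k=A_P^{k-1}+A_Q^{k-1}$. If one term has the second form in (15), then (17) holds, because the other term is at least its own counter at time $u$. Otherwise let $u$ be the smaller of the two times given by (15). Then $S^k\ge\hat D_P(u)+\hat D_Q(u)+(k-u)/2\ge2\hat\Phi(k)$.
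- Suppose that $S^k=1+X_e^{k-1}+X_{e'}^{k-1}$. If both counters have the second form in (16), then (17) holds with the smaller of the two times. If one of them, say $X_e^{k-1}$, has the first form, then $S^k/2\ge X_e^{k-1}-\frac12\ge\hat R_e(u)+(k-u)/4-1$.

Thus $S^k/2=\hat\Phi(k)+O(1)$.

*The priority rule.* For $u\le k$, we have $W_Q^k\ge W_Q^u\ge S^u-\hat D_P(u)$. Conversely, suppose that $W_Q^k>W_Q^{k-1}$. By (2), this forces $W_P^k=A_P^{k-1}$. The second form in (15), together with (13), would give $W_Q^k\le W_Q^u$ with $u<k$, which is impossible. The first form, together with (13), gives $W_Q^k\le S^u-\hat D_P(u)$. Hence, for all $k$,
$$W_Q^k=\max_{0\le u\le k}[S^u-\hat D_P(u)],\qquad W_P^k=S^k-W_Q^k.$$

Finally, replacing $X_e$ by $S/2$ in $\hat D_e$ changes each of these formulas by $O(1)$. So does passing to real times by linear interpolation, since all the functions involved have bounded increments. Dividing counters and times by $\ell$ gives $|s_j-\Phi_j|\le C_0/\ell$. $\square$
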